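# On Incomplete Learning and Forgetting a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who alternates least squares estimation with certainty-equivalence control may converge to an uninformative estimate and stop learning. The known remedies in this model either force exploration or discard almost all of the data. We ask how little needs to be discarded. We give full weight to every observation except the first, whose weight in period $t$ is a number $w_t$ fixed in advance. We prove that the estimates converge almost surely to the true parameter if and only if $\sum_t|w_t-w_{t-1}|^p=\infty$ for every $p\in(0,1)$. Thus forgetting the first observation entirely at any polynomial rate fails, whereas forgetting one percent of it at a logarithmic rate succeeds. The criterion holds for linear and nonlinear responses, and for any centered noise density with full support and finite variance. In the linear-Gaussian model, the successful policies are asymptotically efficient, and the mean squared error in period $T$ is determined, up to a factor $T^{o(1)}$, by the total variation of the weights. When the intercept is also unknown, slowly forgetting the first two observations yields complete learning for almost every parameter value.

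**Keywords:** Certainty equivalence, incomplete learning, weighted least squares, forgetting, stochastic recursions.

## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** Keskin and Zeevi (2018) study a decision maker who estimates a scalar parameter by least squares and then applies the control that would be ideal if the estimate were correct. One value $\zeta$ of the estimate prescribes a control that reveals nothing about the parameter. They show that the estimates converge to $\zeta$ with positive probability.

Their remedy avoids forced exploration by limiting memory. Each estimate is computed from a window of recent observations, whose length adapts to the data and is typically logarithmic in time. Nearly all of the data are given up, and estimation errors are of order $(\log t)^{-1/2}$ rather than $t^{-1/2}$. This leaves a wide gap between full memory, which fails, and logarithmic memory. *How little can the decision maker forget and still be sure to learn?*

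**Overview of main results.** An arbitrarily small fraction of a single observation is enough, provided that it is forgotten slowly. Let the first observation have weight $w_t$ in period $t$, and let all others have weight one. We obtain four results.

First, we characterize the sequences $\{w_t\}$ that eliminate incomplete learning in the linear model. They are exactly those whose increments are not $p$-summable for any $p<1$ (Theorem 1). A decreasing convex sequence therefore succeeds if and only if it does not converge at any polynomial rate (Corollary 1). The limiting weight is irrelevant. Under a successful sequence, the estimates match, to first order, those of a decision maker who uses the ideal control from the start (Corollary 2).

Second, we determine the speed of learning in the linear-Gaussian model. For every sequence of weights bounded away from zero, the mean squared error after $T$ periods is $T^{o(1)}/V_T$, where $V_T$ is one plus the total variation of $w_1,\dots,w_T$ (Theorem 2). Monotone forgetting is thus slow in expectation, even when it is efficient on almost every path. Halving the weight of the first observation in alternate periods attains the rate $T^{-1+o(1)}$.

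Third, the same criterion is necessary and sufficient for nonlinear least squares (Theorem 3).

Fourth, the remedy extends to a model with an unknown intercept, in which the uninformative control is not known in advance (Theorem 4). Keskin and Zeevi (2018, §7) propose such models as a direction for further research.

**Exposition, conventions, and organization of the paper.** After reviewing earlier work, we define the policy in §2 and give examples in §3. Sections 4, 5 and 6 treat the linear, nonlinear and two-parameter models. Section 7 compares the policy with limited memory and records what remains open. The appendices contain the proofs. The letters $c$ and $C$ denote positive constants that may change from line to line. Constants implicit in almost sure $O(\cdot)$ statements may be random.

### 1.2 Origins of the method and related literature

Lai and Robbins (1982) showed that iterated least squares can converge to a wrong control, and den Boer and Zwart (2014) obtained a similar result in dynamic pricing. Slivkins, Xu and Zuo (2025) characterize the failure of greedy policies in structured bandits. Kaji, Kandori and Yamamoto (2026) prove a particularly strong negative result. In a Gaussian model with unknown intercept and slope, a Bayesian whose action responds smoothly and nondegenerately to the estimated slope fails to learn with probability one, for almost every such parameter.

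Most remedies ensure that the controls accumulate enough variation for consistency results such as those of Lai and Wei (1982) to apply. The variation may be forced (den Boer and Zwart 2014, Keskin and Zeevi 2014) or supplied by covariates (Bastani, Bayati and Khosravi 2021). Bootstrap methods generate it by randomly reweighting the entire sample (Eckles and Kaptein 2014). Time-varying weights also appear in system identification, as variable-rate forgetting (Bruce, Goel and Bernstein 2020) and fading regularization (Lai, Panagou and Bernstein 2025), where the aim is not to escape an uninformative equilibrium. The closest antecedent of our policy is the limited-memory policy of Keskin and Zeevi (2018, §6). We know of no earlier result in which reweighting finitely many observations eliminates incomplete learning.

Our method draws on the theory of random recursions. The fact that multiplicative noise produces rare large excursions, with probabilities governed by a moment equation, is due to Kesten (1973) and Goldie (1991). Related effects are known as bursting in adaptive control (Anderson 1985) and bubbling in dynamical systems (Ashwin, Buescu and Stewart 1994).

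The closest technical work is that of Berkolaiko and Rodkina (2006). They study $X_{t+1}=A_{t+1}X_t+k_t$ with positive multipliers and positive deterministic perturbations. They prove convergence to zero when $\mathbb EA^p<1$ and $\sum k_t^p<\infty$, and they conjecture a converse. Our Lemma 3 is a stopped version of their argument. Our main tool, Lemma 2, is a converse for signed recursions with history-dependent gains, in which later perturbations can cancel earlier ones. It does not address the endpoint exponent in their conjecture.

## 2 Problem Formulation

### 2.1 The model and preliminaries

**Responses and controls.** We use the static model of Keskin and Zeevi (2018). The control $x_t$ produces the response

$$y_t=f(x_t,\theta)+\epsilon_t,\qquad t=1,2,\dots,\tag{2.1}$$

where $\theta\in\Theta\subseteq\mathbb R$ is unknown. The noise terms are i.i.d. with a density, support $\mathbb R$, mean zero and variance $\sigma^2<\infty$. We write $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$.

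The control function $\psi$ is differentiable and monotone, with $0<\ell\le|\psi'|\le L<\infty$. The uninformative control is $0$, and the uninformative estimate $\zeta$ solves $\psi(\zeta)=0$. Except in §6, we assume that $\mu:=\theta-\zeta\ne0$ and that the first control $x_1\neq0$ is deterministic.

**Forgetting the first observation.** A *schedule* is a deterministic sequence $w=\{w_t\}$ in $[0,1]$ with $w_1=1$. Its increments are $\delta_t=w_t-w_{t-1}$. The policy $\mathcal C(w)$ takes $\hat\theta_{t+1}$ to be a measurable minimizer over $\Theta$ of

$$S_t(\vartheta)=w_t\big(y_1-f(x_1,\vartheta)\big)^2+\sum_{s=2}^t\big(y_s-f(x_s,\vartheta)\big)^2,\tag{2.2}$$

and then sets

$$x_{t+1}=\psi(\hat\theta_{t+1}).\tag{2.3}$$

The schedule $w_t\equiv1$ gives ordinary certainty equivalence. For every schedule, the policy uses no randomization and never overrides (2.3). We measure information by

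$$H_t=\sum_{s=2}^tx_s^2\qquad\text{and}\qquad J_t=w_tx_1^2+H_t.$$

### 2.2 Complete learning and lingering schedules

We say that learning is *complete* if $\hat\theta_t\to\theta$ almost surely, and *incomplete* if $\hat\theta_t\to\zeta$ with positive probability. The following property will separate the two cases.

**Definition (lingering schedules)** *A schedule is lingering if*

$$\sum_{t=2}^\infty|\delta_t|^p=\infty\qquad\text{for every }p\in(0,1).\tag{2.4}$$

Because $p=1$ is excluded, a lingering schedule can have arbitrarily small total variation.

## 3 Illustrative Examples of Schedules

**Example 1: Forgetting all of the first observation.** Let $w_t=t^{-a}$ with $a>0$. The increments are of order $t^{-1-a}$, so they are $p$-summable for $p>1/(1+a)$. This schedule is not lingering. Neither is exponential discounting of the first observation, nor its deletion at a fixed date.

**Example 2: Forgetting one percent of it.** Let

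$$w_t=0.99+\frac{0.01}{1+\log t}.$$

The increments are of order $1/(t\log^2t)$, so this schedule is lingering. Its total variation is $0.01$.

**Example 3: Forgetting intermittently.** Let $w_t=1$ in odd periods and $w_t=1-\frac12t^{-a}$ in even periods, where $a\ge0$. This schedule is lingering if and only if $a\le1$. For $a>0$ the weight converges to one, so nothing is forgotten in the limit.

## 4 The Linear Model

In this section $f(x,\vartheta)=\vartheta x$ and $\Theta=\mathbb R$.

### 4.1 A sharp criterion for complete learning

**Theorem 1 (complete learning by forgetting one observation)** *Under $\mathcal C(w)$ in the linear model:*

(i) *If $w$ is lingering, then $\mathbb P\{\hat\theta_t\to\theta\}=1$.*

(ii) *If $w$ is not lingering, then $\mathbb P\{\hat\theta_t\to\zeta\}>0$.*

The criterion does not involve $\theta$, $\psi$, $x_1$ or the noise distribution. In particular, Example 2 works in every instance of the model without tuning.

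To explain the criterion, let $Z_t=J_t(\hat\theta_{t+1}-\zeta)$ and $\xi=Z_1=x_1(\mu x_1+\epsilon_1)$. Then

$$Z_t=Z_{t-1}+x_t(\epsilon_t+\mu x_t)+\xi\delta_t,\tag{4.1}$$

$$\ell|Z_t|/J_t\le|x_{t+1}|\le L|Z_t|/J_t.\tag{4.2}$$

The following picture is heuristic. Near $\zeta$, each period multiplies $Z_t$ by roughly $1+g\epsilon_t$, with $g$ of order $1/J_t$, and adds the perturbation $\xi\delta_t$. For small $g$ the multipliers contract a typical path, which is why learning can stop. But a multiplier has mean one and is occasionally negative, so its absolute value has mean greater than one. The positive root $p(g)$ of $\mathbb E|1+g\epsilon_1|^p=1$ is therefore less than one.

A perturbation of size $h$ is amplified to order one with probability about $h^{p(g)}$, which is much larger than $h$. Summable perturbations can thus cause infinitely many informative excursions. As information accumulates, $g\to0$ and $p(g)\to1$. This is why (2.4) is needed for every $p<1$.

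For monotone schedules, the criterion concerns only the speed of convergence to $w_\infty=\lim_tw_t$.

**Corollary 1 (fast forgetting fails, slow forgetting succeeds)** *Let $w$ be nonincreasing. If $w_t-w_\infty=O(t^{-a})$ for some $a>0$, then learning is incomplete. If there is no such $a$ and $w$ is convex, then learning is complete.*

Next consider a decision maker who uses the ideal control $\psi(\theta)$ in every period. That decision maker's least squares estimate is $\theta+\bar\epsilon_t/\psi(\theta)$, where $\bar\epsilon_t=t^{-1}\sum_{s\le t}\epsilon_s$. A lingering schedule matches this benchmark.

**Corollary 2 (asymptotic efficiency)** *If $w$ is lingering, then almost surely*

$$\hat\theta_{t+1}=\theta+\bar\epsilon_t/\psi(\theta)+O(t^{-4/5}).$$

*In particular, $\sqrt t\,(\hat\theta_t-\theta)$ converges in distribution to $\mathrm{Normal}(0,\sigma^2/\psi(\theta)^2)$.*

### 4.2 Speed of learning

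Corollary 2 does not say how long the policy waits near $\zeta$. The mean squared error reflects this delay, and it is governed by

$$V_T=1+\sum_{t=2}^T|\delta_t|\in[1,T].$$

**Theorem 2 (mean squared error and total variation)** *Suppose that the noise is Gaussian and $\inf_tw_t>0$. For every $\varepsilon>0$ there exist $c,C>0$ such that*

$$\frac{c\,T^{-\varepsilon}}{V_T}\;\le\;\mathbb E(\hat\theta_{T+1}-\theta)^2\;\le\;\frac{C\,T^{\varepsilon}}{V_T}\qquad\text{for all }T\ge2.$$

No regularity of the schedule is required. If regret is measured by $\sum_{t\le T}\mathbb E(x_t-\psi(\theta))^2$, then Example 3 has regret $T^{a+o(1)}$ for $0\le a\le1$. The case $a=0$ is a deterministic certainty-equivalence policy with regret $T^{o(1)}$.

**Remark 1** Every monotone schedule has $V_T\le2$. Hence Example 2 has regret $T^{1-o(1)}$, although it is efficient on almost every path. It shows how little forgetting suffices for learning. A decision maker concerned with expected regret should prefer Example 3.

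## 5 Complete Learning in Nonlinear Models

Now let $\Theta$ be a compact interval with $\zeta$ in its interior, and let $\mathcal X$ be a compact interval containing $x_1$ and $\psi(\Theta)$. Assume that $f$ and its first three derivatives in $\vartheta$ are continuous on $\mathcal X\times\Theta$. Write $f_\theta=\partial f/\partial\vartheta$, and assume that for some $0<\kappa\le K<\infty$,

$$|f_\theta(x,\vartheta)|\ge\kappa|x|,\qquad\Big|\frac{\partial^jf}{\partial\vartheta^j}(x,\vartheta)\Big|\le K|x|\quad\text{for }j=1,2,3.\tag{5.1}$$

These conditions hold for $f(x,\vartheta)=g(\vartheta x)$ whenever the link $g$ is three times continuously differentiable with $g'>0$. We do not assume that (2.2) is convex or has a unique stationary point.

**Theorem 3 (the criterion under nonlinear response)** *Under these conditions, $\mathbb P\{\hat\theta_t\to\theta\}=1$ if $w$ is lingering, and $\mathbb P\{\hat\theta_t\to\zeta\}>0$ otherwise.*

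Corollary 1 therefore holds in this setting as well.

## 6 Complete Learning with an Unknown Intercept

Suppose that

$$y_t=\alpha+\theta x_t+\epsilon_t,$$

where the noise is Gaussian and $(\alpha,\theta)\in\mathbb R^2$ is unknown. Two distinct initial controls $x_1,x_2$ are given. Afterwards $x_{t+1}=\psi(\hat\theta_{t+1})$, with $\psi$ defined on $\mathbb R$ as in §2. The uninformative control is now the running average of past controls, so learning can stall at a continuum of locations. A Bayesian version of this model is the leading example in the probability-one failure result of Kaji et al. (2026).

At some of these locations, a given observation has no influence on the estimated slope. We therefore forget the first two observations in turn. At the end of period $t\ge2$, we compute $(\hat\alpha_{t+1},\hat\theta_{t+1})$ by least squares with weights

$$\omega_{t,1}=w_{\lceil t/2\rceil},\qquad\omega_{t,2}=w_{\lfloor t/2\rfloor},\qquad\omega_{t,s}=1\quad\text{for }s\ge3.$$

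**Theorem 4 (complete learning with two unknown parameters)** *Let $w$ be decreasing, convex and lingering, with $w_\infty>0$. For Lebesgue-almost every $\theta$ and every $\alpha$,*

$$\mathbb P\{(\hat\alpha_t,\hat\theta_t)\to(\alpha,\theta)\}=1.$$

Example 2 satisfies these hypotheses.

## 7 Concluding Remarks

**Comparison with limited memory.** In the linear model, the policy $\mathcal C^*$ of Keskin and Zeevi (2018) holds its control at $X_n$ during the $n$th window and then re-estimates from that window alone. The length $l_n$ of the window is the smallest positive integer with $l_nX_n^2\ge\nu\log\tau_n$. Here $\tau_n=l_1+\dots+l_n$, and $\nu$ is a tuning parameter. Let $\hat\theta_t^*$ denote the resulting estimates.

**Proposition 1 (logarithmic windows are not strongly consistent)** *In the linear model with Gaussian noise, almost surely*

$$\limsup_{t\to\infty}|\hat\theta^*_t-\theta|\ge\min\{|\mu|,\sigma\sqrt{2/\nu}\}.$$

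This qualifies Theorem 6 of that paper in its November 2017 version. The proof given there infers almost sure convergence by applying the law of the iterated logarithm to moving windows. Replacing $\log\tau_n$ by its square restores convergence under Gaussian noise, but only at a logarithmic rate. Corollary 2 gives almost sure convergence at the parametric rate.

**Bounded noise.** Our argument needs $1+g\epsilon_t$ to be negative with positive probability for every $g\ne0$. This fails for bounded noise, and we make no claim about the criterion in that case.

**Multiple unknown parameters.** Theorem 4 gives a sufficient condition and allows an exceptional null set of slopes. We have not proved a converse. Nor have we treated controls that depend on the estimated intercept, such as the pricing rule $-\hat\alpha/(2\hat\theta)$.

## Appendix A: Escape and Confinement

We use the following standard bound. If $\{v_t\}$ is predictable with values in a separable Hilbert space and $a>1/2$, then almost surely

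$$\Big\|\sum_{s\le t}v_s\epsilon_s\Big\|=O\Big(\big(1+\textstyle\sum_{s\le t}\|v_s\|^2\big)^a\Big).\tag{A.1}$$

Indeed, the martingale with increments $v_s\epsilon_s/(1+\sum_{r\le s}\|v_r\|^2)^a$ is bounded in $L^2$, and summation by parts gives (A.1).

The rest of this appendix concerns an adapted process satisfying

$$Z_t=Z_{t-1}+u_t(\epsilon_t+m_t)+k_t,\tag{A.2}$$

where $u_t$, $m_t$ and $k_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1 (moments of the multiplier)**

(i) *For every $\gamma>0$ there exist $p\in(0,1)$, $R\ge1$ and $\eta,m_0>0$ such that*
$$\mathbb E\min\{|1+g(\epsilon_1+m)|,R\}^p\ge1+\eta\qquad\text{whenever }|g|\ge\gamma,\ |m|\le m_0.$$

(ii) *For every $p\in(0,1)$ there exists $g_p\in(0,1]$ with the following property. For each $\gamma\in(0,g_p]$ there exist $\eta,m_0>0$ such that*
$$\mathbb E|1+g(\epsilon_1+m)|^p\le1-\eta\qquad\text{whenever }\gamma\le|g|\le g_p,\ |m|\le m_0.$$

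**Proof.** (i) Choose $c>0$ with $\mathbb P\{|\epsilon_1|\ge2c\}\ge3/4$, and let $G=\max\{\gamma,5/c\}$. If $|g|\ge G$, $|m|\le c$, $R\ge4$ and $p\ge1/2$, the expectation is at least $3/2$.

On the compact set $\gamma\le|g|\le G$, full support gives $\mathbb E|1+g\epsilon_1|>\mathbb E(1+g\epsilon_1)=1$. By Dini's theorem, there is $R\ge4$ such that $\mathbb E\min\{|1+g\epsilon_1|,R\}>1$ throughout this set. The truncated expectation is jointly continuous in $(g,m,p)$, so we may take $p$ close to one and $m_0$ small.

(ii) We have $\big||1+z|^p-1-pz\big|\le Cz^2$ for all real $z$. By dominated convergence,

$$g^{-2}\big(\mathbb E|1+g\epsilon_1|^p-1\big)\to-p(1-p)\sigma^2/2\qquad\text{as }g\to0.$$

Choose $g_p$ so that $\mathbb E|1+g\epsilon_1|^p<1$ for $0<|g|\le g_p$. Continuity and compactness give the claim. ∎

**Lemma 2 (escape)** *Let $h_t\ge0$ be deterministic, with $\sum_th_t^p=\infty$ for all $p\in(0,1)$. Let $\mathcal T$ be the set of all periods. If $\{h_t\}$ is nonincreasing, $\mathcal T$ may instead be the set of odd periods or the set of even periods. Then the following event has probability zero: $Z_t\to0$, $m_t\to0$, and for some $\gamma>0$ and all large $t$,*

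$$|u_t|\ge\gamma|Z_{t-1}|,\qquad\gamma h_t\,\mathbb I\{t\in\mathcal T\}\le|k_t|\le h_t/\gamma.\tag{A.3}$$

**Proof.** Fix a rational $\gamma\in(0,1)$, and take $p,R,\eta,m_0$ from Lemma 1(i). Let $\tau$ be the first $t\ge n$ such that $|Z_t|>1$, or $|m_{t+1}|>m_0$, or (A.3) fails in period $t+1$. This is a stopping time. It suffices to show that $\tau<\infty$ almost surely for all large $n$.

*Step 1: Amplify a perturbation by a fixed factor.* Given $M\ge1$, let $\lambda=m_0+(1+M)/\gamma$ and

$$\pi=\min\big\{\mathbb P\{\epsilon_1\ge\lambda\},\ \mathbb P\{\epsilon_1\le-\lambda\}\big\}>0.$$

Let $t>n$. On $\{\tau\ge t\}$, write $Z_t=a+u_t\epsilon_t$, where $a$ is $\mathcal F_{t-1}$-measurable and $|a|\ge|k_t|-(m_0+1/\gamma)|u_t|$. With conditional probability at least $\pi$,

$$|Z_t|\ge|a|+\lambda|u_t|\ge|k_t|+M|Z_{t-1}|.$$

Apply this in periods $t$ and $t+1$. For $t\in\mathcal T$, on $\{\tau\ge t\}$, we obtain

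$$\mathbb P\{\tau\le t+1\text{ or }|Z_{t+1}|\ge M\gamma h_t\mid\mathcal F_{t-1}\}\ge\pi^2.\tag{A.4}$$

If $h_t\not\to0$, choose $M$ so that $M\gamma h_t>1$ for infinitely many $t\in\mathcal T$. Then (A.4) implies $\tau<\infty$ almost surely. We may therefore assume that $h_t\to0$ and that $h_t\le1/e$ for $t>n$.

*Step 2: Amplify it to order one.* For $0<h\le1/e$, let

$$N(h)=1+\Big\lceil\frac{p\log(1/h)}{\log(1+\eta)}\Big\rceil\le C\log(1/h).$$

Call $t\in\mathcal T$ *dominant* if $t>n$, $h_t>0$, and $h_s\le2h_t$ for all $t<s\le t+N(h_t)$. Fix a dominant $t$, and write $h=h_t$ and $N=N(h)$. Define

$$b=(2h/\gamma)^p/\eta,\qquad Y_s=\min\{|Z_s|,R\}^p-b.$$

The map $z\mapsto\min\{|z|,R\}^p$ is subadditive, and $\min\{|zA|,R\}\ge|z|\min\{|A|,R\}$ when $|z|\le1$. For $t<s\le t+N$, on $\{\tau\ge s\}$, we have $|k_s|^p\le\eta b$. Lemma 1(i) with $g=u_s/Z_{s-1}$ gives

$$\mathbb E[Y_s\mid\mathcal F_{s-1}]\ge(1+\eta)|Z_{s-1}|^p-\eta b-b=(1+\eta)Y_{s-1}.$$

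This inequality is trivial if $Z_{s-1}=0$.

Choose $M$ so that $(M\gamma)^p=2+(2/\gamma)^p/\eta$. On $\{\tau>t+1,\ |Z_{t+1}|\ge M\gamma h\}$ we then have $Y_{t+1}\ge2h^p$. Optional stopping of $(1+\eta)^{t+1-s}Y_s$ at $\tau\wedge(t+N)$ gives, on this event,

$$2h^p\le R^p\,\mathbb P\{\tau\le t+N\mid\mathcal F_{t+1}\}+(1+\eta)^{1-N}.$$

The last term is at most $h^p$. Together with (A.4), this shows that

$$\mathbb P\{\tau\le t+N(h_t)\mid\mathcal F_{t-1}\}\ge\pi^2R^{-p}h_t^p\qquad\text{on }\{\tau\ge t\}.\tag{A.5}$$

*Step 3: Count the dominant periods.* Fix $p<q<q'<1$. We claim that the sum of $h_s^q$ over dominant $s$ is infinite. If $\{h_t\}$ is nonincreasing, every $s\in\mathcal T$ with $s>n$ is dominant, and the claim follows.

Otherwise $\mathcal T$ contains all periods. Start from any $t>n$ with $h_t>0$. While the current period is not dominant, move to a later period that violates the inequality in the definition. Each move more than doubles $h$ and has length at most $N(h_t)$. After at most $\log_2(1/h_t)$ moves, we reach a dominant $s=s(t)$ with $h_s\ge h_t$ and $0\le s-t\le C\log^2(1/h_t)$. Hence

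$$h_t^{q'}\le h_s^q\exp\big(-(q'-q)\sqrt{(s-t)/C}\big).$$

Summing over $t$ gives $\infty=\sum_{t>n}h_t^{q'}\le C\sum_{s\text{ dominant}}h_s^q$, which proves the claim.

Consequently, for infinitely many $j$, at least $e^{qj}/j^2$ dominant periods satisfy $e^{-j-1}<h_t\le e^{-j}$. Among them, at least $c\,e^{qj}/j^3$ have disjoint intervals $[t,t+N(h_t)]$. Applying (A.5) successively to these intervals yields

$$\mathbb P\{\tau=\infty\}\le\exp\big(-c\,e^{(q-p)j}/j^3\big).$$

Letting $j\to\infty$ along these values completes the proof. ∎

**Lemma 3 (confinement)** *Take $p,g_p,\gamma,\eta,m_0$ as in Lemma 1(ii). Let $n<T\le\infty$ and $\rho>0$, and suppose that $k_t$ is $\mathcal F_n$-measurable for all $t>n$. Let $\tau$ be the minimum of $T$ and the first $t\ge n$ at which*

$$\gamma|Z_t|\le|u_{t+1}|\le g_p|Z_t|,\qquad|m_{t+1}|\le m_0\tag{A.6}$$

*fails. On the event $\{|Z_n|^p+\sum_{n<t\le T}|k_t|^p\le\eta\rho/4\}$,*

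$$\mathbb P\Big\{\sum_{t=n}^\tau|Z_t|^p\le\rho\ \Big|\ \mathcal F_n\Big\}\ge3/4.$$

**Proof.** For $t>n$, on $\{\tau\ge t\}$, Lemma 1(ii) gives

$$\mathbb E[|Z_t|^p\mid\mathcal F_{t-1}]\le(1-\eta)|Z_{t-1}|^p+|k_t|^p.$$

Sum over a finite horizon, rearrange, and use monotone convergence to obtain

$$\eta\,\mathbb E\Big[\sum_{t=n}^\tau|Z_t|^p\ \Big|\ \mathcal F_n\Big]\le|Z_n|^p+\sum_{n<t\le T}|k_t|^p.$$

Markov's inequality finishes the proof. ∎

## Appendix B: Proofs of the Results in §4

Equation (4.1) has the form (A.2), with $u_t=x_t$, $m_t=\mu x_t$ and $k_t=\xi\delta_t$. If $x_t\ne0$, then given $\mathcal F_{t-1}$, the map $\epsilon_t\mapsto x_{t+1}$ is a homeomorphism of $\mathbb R$. Thus all controls are almost surely nonzero, and each $x_{t+1}$ has full conditional support. We also have

$$\hat\theta_{t+1}-\theta=\frac{w_tx_1\epsilon_1+\sum_{s=2}^tx_s\epsilon_s}{J_t}.\tag{B.1}$$

**Lemma 4 (a trapping region)** *Let $p\in(0,1)$ and $B=L/g_p$. There exists $\varepsilon_p>0$ with the following property. For $2\le n<T\le\infty$, on the event*

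$$B\le H_n\le B+1,\qquad|Z_n|^p+|\xi|^p\sum_{n<t\le T}|\delta_t|^p\le\varepsilon_p,\tag{B.2}$$

*the following holds with conditional probability at least $3/4$ given $\mathcal F_n$: $\sum_{t=n}^T|Z_t|^p\le1$, and $|\hat\theta_{t+1}-\zeta|\le|\mu|/2$ for all finite $t\in[n,T]$.*

**Proof.** Apply Lemma 3 with

$$\gamma=\ell/(x_1^2+B+2),\qquad\rho=\min\{1,m_0/|\mu|,|\mu|B/2\},\qquad\varepsilon_p=\eta\rho/4.$$

For $t\ge n$ we have $J_t\ge B$, so $|x_{t+1}|\le g_p|Z_t|$ by (4.2). On $\{\sum_{t=n}^\tau|Z_t|^p\le\rho\}$ it follows that $|Z_t|\le\rho$ and $H_t\le B+2$ for all finite $t\in[n,\tau]$. By (4.2), condition (A.6) holds at every such $t$. Hence $\tau=T$. Finally, $|\hat\theta_{t+1}-\zeta|\le\rho/B\le|\mu|/2$. ∎

**Proof of Theorem 1.** (i) On $\{H_\infty<\infty\}$, the sequence $\{J_t\}$ is bounded and $x_t\to0$. By (4.2), $Z_t\to0$. Since $\xi\ne0$ almost surely, (A.3) holds on this event with $h_t=|\delta_t|$. Lemma 2 shows that $H_\infty=\infty$ almost surely. Then (A.1) and (B.1) give $\hat\theta_t\to\theta$.

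(ii) Choose $p\in(0,1)$ with $\sum_t|\delta_t|^p<\infty$. For every $n\geq2$ and $d>0$, the event

$$\{B<x_2^2<B+\tfrac12,\ \ |x_t|<d\text{ for }3\le t\le n+1\}$$

has positive probability. On it, (4.2) gives $|\xi|\le x_1^2\sqrt{B+1}/\ell$ and $|Z_n|\le J_nd/\ell$. Taking $n$ large and then $d$ small ensures (B.2) with $T=\infty$. By Lemma 4, with positive probability $Z_t\to0$ while $J_t\ge B$, and therefore $\hat\theta_t\to\zeta$. ∎

**Proof of Corollary 1.** If $w_t-w_\infty=O(t^{-a})$, Hölder's inequality gives

$$\sum_{2^j<t\le2^{j+1}}|\delta_t|^p\le C\,2^{j(1-p)}2^{-jap}.$$

This is summable in $j$ for $1/(1+a)<p<1$. Conversely, if $w$ is convex, then $|\delta_t|$ is nonincreasing. In that case $\sum_t|\delta_t|^p<\infty$ implies $|\delta_t|=O(t^{-1/p})$, and hence $w_t-w_\infty=O(t^{1-1/p})$. Both statements now follow from Theorem 1. ∎

**Proof of Corollary 2.** By Theorem 1, $J_t\sim t\psi(\theta)^2$. By (A.1), the numerator in (B.1) is $O(t^{3/5})$, so $x_t-\psi(\theta)=O(t^{-2/5})$. It follows that

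$$J_t=t\psi(\theta)^2+O(t^{3/5}),\qquad\sum_{s\le t}(x_s-\psi(\theta))^2=O(t^{1/5}).$$

A second application of (A.1) shows that the numerator equals $t\psi(\theta)\bar\epsilon_t+O(t^{1/5})$. Dividing gives the expansion, and the central limit theorem gives the limit law. ∎

**Proof of Theorem 2.** Let $W$ be a Brownian motion with variance parameter $\sigma^2$, independent of $\epsilon_1$. For $t\ge2$, define recursively $\epsilon_t=(W(H_t)-W(H_{t-1}))/x_t$. Since $H_t$ is $\mathcal F_{t-1}$-measurable, the strong Markov property shows that these noise terms have the required law. In this construction,

$$Z_t=w_t\xi+\mu H_t+W(H_t),\qquad J_t\ge j_0+H_t,\tag{B.3}$$

where $j_0=x_1^2\inf_tw_t>0$.

*Step 1: Prove the lower bound.* Fix $p\in(0,1)$, and take $B,\varepsilon_p$ from Lemma 4. Choose $r>0$ with $2Lr\le j_0$, $4r\le|\mu|j_0$ and $2(2r)^p\le\varepsilon_p$. Define

$$G_1=\{|\xi|\le rT^{1-1/p}/V_T\},\qquad G_2=\Big\{\sup_{j\le B+1}|\mu j+W(j)|\le r\Big\}.$$

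These events are independent, $\xi$ is Gaussian, and $\mathbb P(G_2)>0$. Thus $\mathbb P(G_1\cap G_2)\ge cT^{1-1/p}/V_T$. On $G_1$, Hölder's inequality gives $|\xi|^p\sum_{t\le T}|\delta_t|^p\le r^p$.

Let $\tau$ be the minimum of $T$ and the first $t$ with $H_t\ge B$. On $G_1\cap G_2$, induction using (4.2) and (B.3) shows that $H_t\le B+1$, $|Z_t|\le2r$ and $|x_{t+1}|\le1$ for all $t\le\tau$. So the $\mathcal F_\tau$-measurable event

$$G=G_1\cap\{H_\tau\le B+1,\ |Z_\tau|\le2r\}$$

contains $G_1\cap G_2$. On $G\cap\{\tau=T\}$ we have $|\hat\theta_{T+1}-\zeta|\le|\mu|/2$. On $G\cap\{\tau=n\}$ with $n<T$, Lemma 4 gives the same inequality with conditional probability at least $3/4$. Hence

$$\mathbb E(\hat\theta_{T+1}-\theta)^2\ge cT^{1-1/p}/V_T.$$

Taking $p$ close to one proves the lower bound.

*Step 2: Reduce the upper bound to a bound on the delay.* Fix $\varepsilon\in(0,1/4]$, and let

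$$Y=\sup_{j\ge0}\frac{|x_1\epsilon_1|+|W(j)|}{(1+j)^{1/2+\varepsilon}}.$$

The reflection principle on dyadic intervals gives $\mathbb P\{Y>y\}\le Ce^{-cy^2}$. By (B.1),

$$|\hat\theta_{t+1}-\theta|\le CY(1+H_t)^{\varepsilon-1/2}.\tag{B.4}$$

In particular the mean squared error is bounded, so we may assume that $T$ is large and $V_T\ge8$.

Let $E=\{Y\le\log T,\ \max_{t\le T}|\epsilon_t|\le\log T\}$. Then $\mathbb P(E^c)=O(T^{-2})$. By the Cauchy–Schwarz inequality, $E^c$ contributes $O(1/T)$ to the mean squared error.

Set $\Lambda=C\log^4T$ with $C$ large. On $E$, if $H_t\ge\Lambda$, then (B.4) gives $|\hat\theta_{t+1}-\theta|\le|\mu|/2$, and so $|x_{t+1}|\ge\ell|\mu|/2$.

Let $T'$ be the first $t$ with $V_t\ge V_T/2$. Since $|\delta_t|\le1$, we have $T-T'-1\ge V_T/4$. Thus $H_T\ge cV_T$ on $E\cap\{H_{T'+1}\ge\Lambda\}$. Writing $D=E\cap\{H_{T'+1}<\Lambda\}$, we deduce from (B.4) that

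$$\mathbb E(\hat\theta_{T+1}-\theta)^2\le C\log^2T\,\big(V_T^{2\varepsilon-1}+\mathbb P(D)\big)+C/T.\tag{B.5}$$

*Step 3: Relate a small control to future information.* Fix new exponents $1<p<q<2$. We claim that there are a constant $r\in(0,1]$ and an integer $N\le C\Lambda^2\log T$ such that, on $\{H_t<\Lambda\}$,

$$\min\{|x_{t+1}|,1\}^q\le C\pi_t+1/T,\qquad\pi_t:=\mathbb P\{H_{t+N}-H_t>r^2\mid\mathcal F_t\}.\tag{B.6}$$

All expectations and norms in this step are conditional on $\mathcal F_t$. We may assume $\pi_t\le1/2$, which implies $|x_{t+1}|\le r$.

Let $\varrho$ be the first $s\ge t$ with $H_{s+1}-H_t>r^2$. This is a stopping time. For $s\ge t$, put

$$A_s=\{\varrho>s\},\qquad Q_s=H_{s\wedge\varrho}-H_t\le r^2,\qquad M_s=\sum_{t<i\le s\wedge\varrho}x_i\epsilon_i,$$

and let $a_s=\|Z_s\mathbb I_{A_s}\|_p$ and $b_s=\|Q_s^{1/2}\|_p$.

The variable $M_s$ is a Brownian motion stopped at the bounded stopping time $Q_s$. The Burkholder–Davis–Gundy and Doob inequalities (Revuz and Yor 1999, Chapters II and IV) imply that $\|M_s\|_k$ and $\|Q_s^{1/2}\|_k$ are comparable for each $k>1$. The constants depend only on $k$ and $\sigma$. In particular, $\|M_s\|_p\ge c_0b_s$. For $s<t+N$ we have $\mathbb P(A_s^c)\le\pi_t$, so Hölder's inequality also gives $\|M_s\mathbb I_{A_s^c}\|_p\le C\pi_t^{1/q}$.

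On $A_s$ we have $Z_s=d_s+M_s+\mu Q_s$, where $d_s=Z_t+(w_s-w_t)\xi$ is $\mathcal F_t$-measurable. Hence

$$e_s:=\|(d_s+M_s)\mathbb I_{A_s}\|_p\le a_s+|\mu|rb_s.$$

Since $\mathbb EM_s=0$ and $\mathbb P(A_s)\ge1/2$, we have $|d_s|\le2e_s+2\|M_s\mathbb I_{A_s^c}\|_p$. Therefore

$$c_0b_s\le\|M_s\|_p\le e_s+|d_s|+\|M_s\mathbb I_{A_s^c}\|_p\le3a_s+3|\mu|rb_s+C\pi_t^{1/q}.$$

Choose $r$ with $3|\mu|r\le c_0/2$. Then

$$b_s\le C_1(a_s+\pi_t^{1/q})\qquad\text{for }t\le s<t+N.\tag{B.7}$$

By (4.2), $Q_{s+1}\ge Q_s+\gamma^2Z_s^2\mathbb I_{A_s}$, where $\gamma=\ell/(x_1^2+\Lambda+1)$. The reverse Minkowski inequality, with exponent $p/2<1$, gives

$$b_{s+1}^2\ge b_s^2+\gamma^2a_s^2.\tag{B.8}$$

Let $N$ be the least integer with $(1+\gamma^2/(4C_1^2))^{N-1}\ge T^2$. Note that $b_{t+1}=|x_{t+1}|$. If this is less than $2C_1\pi_t^{1/q}$, then (B.6) holds. Otherwise (B.7) gives $a_s\ge b_s/(2C_1)$ for $t<s<t+N$. Then (B.8) yields $1\ge b_{t+N}^2\ge T^2x_{t+1}^2$, and (B.6) holds again.

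*Step 4: Bound the probability of delay.* In each residue class modulo $N$, at most $1+\Lambda/r^2$ periods $t$ satisfy both $H_t<\Lambda$ and $H_{t+N}-H_t>r^2$. Thus (B.6) implies

$$\mathbb E[U\mid\mathcal F_1]\le CN\Lambda,\qquad\text{where }U=\sum_{t\le T}\mathbb I\{H_t<\Lambda\}\min\{|x_{t+1}|,1\}^q.$$

On $D$, for $t\le T'$, we have $|x_{t+1}|\le\sqrt\Lambda$, $|Z_t|\le C\Lambda|x_{t+1}|$ and $|\epsilon_t|\le\Lambda$. Solve (4.1) for $\xi\delta_t$ and sum absolute values over $2\le t\le T'$. This gives

$$|\xi|V_T/4\le C\Lambda^{3/2}\sum_{t\le T'}\min\{|x_{t+1}|,1\}\le C\Lambda^{3/2}T^{1-1/q}U^{1/q}.$$

By Markov's inequality,

$$\mathbb P(D\mid\mathcal F_1)\le\min\{1,(A/|\xi|)^q\},\qquad\text{where }A=C(\log T)^CT^{1-1/q}/V_T.$$

Because $\xi$ has a bounded density and $q>1$, integration gives $\mathbb P(D)\le CA$. For $q$ close to one, the right side of (B.5) is then at most $CT^{3\varepsilon}/V_T$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

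## Appendix C: Proof of Theorem 3

Write $\omega_{t,1}=w_t$ and $\omega_{t,s}=1$ for $s\ge2$. Let

$$u_s=f_\theta(x_s,\zeta),\qquad m_s=f(x_s,\theta)-f(x_s,\zeta),\qquad\xi=u_1(\epsilon_1+m_1).$$

Then $|m_s|\le K|\mu||x_s|$, and $-\frac12S_t'=\Phi_t-G_t$, where

$$\Phi_t(\vartheta)=\sum_{s\le t}\omega_{t,s}(\epsilon_s+m_s)f_\theta(x_s,\vartheta),$$

$$G_t(\vartheta)=\sum_{s\le t}\omega_{t,s}\big(f(x_s,\vartheta)-f(x_s,\zeta)\big)f_\theta(x_s,\vartheta).$$

For $x\ne0$, the function $f_\theta(x,\cdot)$ has constant sign. So (5.1) gives

$$\kappa^2J_t\le\frac{G_t(\vartheta)}{\vartheta-\zeta}\le K^2J_t\qquad\text{for }\vartheta\ne\zeta.\tag{C.1}$$

The process $Z_t=\Phi_t(\zeta)$ satisfies (A.2) with $k_t=\xi\delta_t$.

Let $\|\cdot\|$ be the norm of the Sobolev space $W^{2,2}(\Theta)$. This Hilbert norm dominates, up to a constant, the supremum of a function and of its derivative. By (5.1), $\|f_\theta(x,\cdot)\|\le C|x|$. Thus (A.1) shows that $\mathcal M_t=\sum_{s=2}^t\epsilon_sf_\theta(x_s,\cdot)$ satisfies $\|\mathcal M_t\|=O((1+H_t)^{3/4})$.

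*Step 1: Prove sufficiency.* Expanding the squares in (2.2) gives

$$0\ge S_t(\hat\theta_{t+1})-S_t(\theta)\ge\kappa^2H_t(\hat\theta_{t+1}-\theta)^2-C\|\mathcal M_t\|-\epsilon_1^2.$$

Hence $\hat\theta_t\to\theta$ almost surely on $\{H_\infty=\infty\}$.

On $\{H_\infty<\infty\}$, we have $\hat\theta_t\to\zeta$ and $m_t\to0$, and $\|\Phi_t\|$ is almost surely bounded. The estimate is eventually interior, so $\Phi_t(\hat\theta_{t+1})=G_t(\hat\theta_{t+1})$. By (C.1),

$$|Z_t|=O(|\hat\theta_{t+1}-\zeta|)=O(|u_{t+1}|),$$

and in particular $Z_t\to0$. If $w$ is lingering, Lemma 2 with $h_t=|\delta_t|$ shows that this event is null.

*Step 2: Find a trapping region.* Suppose now that $\sum_t|\delta_t|^p<\infty$ for some $p\in(0,1)$. Choose $B$ with $\kappa^2B\ge2$ and $2KL/(\kappa^2B)\le g_p$. Let

$$\gamma=\frac{\kappa\ell}{2K^2(x_1^2+B+2)},$$

and take $\eta,m_0$ from Lemma 1(ii). We claim that, for small $\rho>0$, condition (A.6) holds whenever

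$$B\le H_t\le B+2,\qquad\sup|\Phi_t'|\le1,\qquad|Z_t|\le\rho.\tag{C.2}$$

Indeed, (C.1) then gives $-\frac12S_t'(\vartheta)=Z_t-\lambda_t(\vartheta)(\vartheta-\zeta)$, with

$$1\le\kappa^2J_t/2\le\lambda_t(\vartheta)\le2K^2J_t.$$

If $\rho<\operatorname{dist}(\zeta,\partial\Theta)$, then $S_t'$ is negative at the left endpoint of $\Theta$ and positive at the right endpoint. Every minimizer is therefore a zero of $S_t'$. The claim follows from

$$\kappa\ell|\hat\theta_{t+1}-\zeta|\le|u_{t+1}|\le KL|\hat\theta_{t+1}-\zeta|,\qquad|m_{t+1}|\le C\rho.$$

Let $A$ be the event

$$B<H_n<B+1,\quad\sup|\Phi_n'|<\tfrac12,\quad|\epsilon_1+m_1|<\rho,\quad|Z_n|^p+|\xi|^p\sum_{t>n}|\delta_t|^p<\eta\rho/4.$$

Apply Lemma 3 with $T=\infty$. On $A$, with conditional probability at least $3/4$, we have $\sum_{t=n}^\tau|Z_t|^p\le\rho$. By (A.6), this implies $H_\tau-H_n\le\rho/\kappa^2$.

By Doob's inequality, with conditional probability at least $3/4$, the martingale

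$$\sum_{n<s\le t}\epsilon_sf_\theta(x_s,\cdot)\,\mathbb I\{H_s-H_n\le\rho/\kappa^2\}$$

has norm at most $C\sqrt\rho$ for all $t$. When both events occur, $\|\Phi_t-\Phi_n\|\le C\sqrt\rho$ for all finite $t\in[n,\tau]$, with $C$ independent of $n$. For small $\rho$, conditions (C.2) and (A.6) then hold at every such $t$. So $\tau=\infty$ and $H_\infty<\infty$. Thus $\mathbb P\{\hat\theta_t\to\zeta\}\ge\mathbb P(A)/2$.

*Step 3: Reach the trapping region.* Take $\vartheta_0\ne\zeta$ close to $\zeta$, and choose $n$ with $B<(n-1)\psi(\vartheta_0)^2<B+1$. Consider the path $y_s=f(x_s,\vartheta_0)$ for $s\le n$. On this path all estimates equal $\vartheta_0$, and

$$|\epsilon_s+m_s|\le K|x_s||\vartheta_0-\zeta|.$$

Thus $|Z_n|$, $\sup|\Phi_n'|$ and $|\epsilon_1+m_1|$ are at most $C|\vartheta_0-\zeta|$. For $\vartheta_0$ close enough to $\zeta$, the path satisfies the strict inequalities defining $A$.

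For $d>0$, the event $\{|y_s-f(x_s,\vartheta_0)|\le d\text{ for all }s\le n\}$ has positive probability. On it, $S_s(\hat\theta_{s+1})\le S_s(\vartheta_0)\le nd^2$. The triangle inequality gives

$$\kappa\sqrt{J_s}\,|\hat\theta_{s+1}-\vartheta_0|\le2d\sqrt n.$$

Since $J_1=x_1^2$ and $J_s\ge x_2^2$ for $s\ge2$, the data on this event converge uniformly to those of the path as $d\to0$. By continuity, the event is contained in $A$ for small $d$. Hence $\mathbb P(A)>0$. ∎

## Appendix D: Proof of Theorem 4

Let $n_t=\sum_{s\le t}\omega_{t,s}$. Let $\bar x_t$ and $\bar\epsilon_t$ denote averages with weights $\omega_{t,s}$, and now let

$$J_t=\sum_{s\le t}\omega_{t,s}(x_s-\bar x_t)^2.$$

A superscript $\circ$ denotes the corresponding unweighted quantity. We have $w_\infty J_t^\circ\le J_t\le J_t^\circ$ and

$$J_t^\circ-J_{t-1}^\circ=(1-1/t)(x_t-\bar x^\circ_{t-1})^2.$$

*Step 1: Show that information diverges for every $(\alpha,\theta)$.* Work on the event $\{J_\infty^\circ<\infty\}$. By the Cauchy–Schwarz inequality, $\sum_t|x_t-\bar x_{t-1}^\circ|/t<\infty$. Hence $x_t$, $\bar x^\circ_t$ and $\bar x_t$ converge to a common limit $\psi(b)$, and $\hat\theta_t\to b$. Also, $J_t$ stays bounded away from zero and infinity.

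For $t\ge3$, define the residuals

$$r_{t,s}=y_s-\hat\alpha_t-\hat\theta_tx_s=\epsilon_s-\bar\epsilon_{t-1}+(\theta-\hat\theta_t)(x_s-\bar x_{t-1}).$$

In period $t$, the weight of observation $i=i(t)$ falls by $h_t=|\delta_{\lceil t/2\rceil}|$. Here $i(t)=1$ for odd $t$ and $i(t)=2$ for even $t$. The sequence $\{h_t\}$ is nonincreasing and is not $p$-summable for any $p<1$. The normal equations in periods $t-1$ and $t$ give

$$J_t(\hat\theta_{t+1}-\hat\theta_t)=(x_t-\bar x_t)r_{t,t}-h_t(x_i-\bar x_t)r_{t,i}.\tag{D.1}$$

Let $\tilde x_t$ be the average of $x_1,\dots,x_t$ with weights $\omega_{t+1,s}$. Put

$$Z_t=\hat\theta_{t+1}-\psi^{-1}(\tilde x_t),\qquad u_t=\frac{x_t-\bar x_t}{J_t}=\frac{(1-1/n_t)(x_t-\tilde x_{t-1})}{J_t}.$$

By (D.1), the recursion (A.2) holds with the predictable coefficients

$$m_t=r_{t,t}-\epsilon_t-\frac{\psi^{-1}(\bar x_t)-\psi^{-1}(\tilde x_{t-1})}{u_t},$$

$$k_t=-\frac{h_t(x_i-\bar x_t)r_{t,i}}{J_t}-\big(\psi^{-1}(\tilde x_t)-\psi^{-1}(\bar x_t)\big),$$

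where $0/0$ is read as zero.

On our event $Z_t\to0$. Since $|x_t-\tilde x_{t-1}|\ge\ell|Z_{t-1}|$, the first inequality in (A.3) holds for some $\gamma>0$. Since $\bar x_t-\tilde x_{t-1}=(x_t-\tilde x_{t-1})/n_t$, we have $m_t\to0$. Finally, $\tilde x_t-\bar x_t=O(h_{t+1}/t)=o(h_t)$. Therefore $k_t=-h_t(I_{i(t)}+o(1))/J_t$, where

$$I_i=(x_i-\psi(b))\big(\epsilon_i+(\theta-b)(x_i-\psi(b))\big).$$

Suppose that $I_1=I_2=0$. If $\psi(b)\in\{x_1,x_2\}$, then $(\epsilon_1,\epsilon_2)$ lies on one of two fixed lines. Otherwise it lies on the locally Lipschitz curve

$$b\mapsto(b-\theta)\big(x_1-\psi(b),\,x_2-\psi(b)\big).$$

These sets have planar measure zero. Thus almost surely $I_1\ne0$ or $I_2\ne0$, and (A.3) holds with $\mathcal T$ equal to the odd or the even periods. Lemma 2 gives $\mathbb P\{J_\infty^\circ<\infty\}=0$.

*Step 2: Deduce consistency.* We use the standard posterior martingale argument (compare Kaji et al. 2026, Lemma 3). Give $(\alpha,\theta)$ a standard normal prior. Controls are functions of past data, so the posterior is the usual Gaussian regression posterior. Its mean $(a_t,b_t)$ converges almost surely. The posterior variance of $\theta$ is at most $\min\{1,\sigma^2/J_t^\circ\}$, which tends to zero by Step 1. Hence $b_t\to\theta$.

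The unweighted least squares slope satisfies

$$\hat\theta_{t+1}^\circ=b_t+\sigma^2(b_t-a_t\bar x_t^\circ)/J_t^\circ.$$

Since $|\bar x_t^\circ-x_1|\le\sqrt{J_t^\circ}$, it also converges to $\theta$. Comparing the weighted and unweighted normal equations gives

$$J_t(\hat\theta_{t+1}-\hat\theta^\circ_{t+1})=\sum_{i=1}^2(\omega_{t,i}-1)(x_i-\bar x_t)\big(\epsilon_i-\bar\epsilon_t^\circ+(\theta-\hat\theta_{t+1}^\circ)(x_i-\bar x_t^\circ)\big).$$

Both $x_i-\bar x_t$ and $x_i-\bar x_t^\circ$ are $O(\sqrt{J_t})$, so the right side is $o(J_t)$. Thus $\hat\theta_t\to\theta$. The controls then converge, and

$$\hat\alpha_{t+1}-\alpha=\bar\epsilon_t+(\theta-\hat\theta_{t+1})\bar x_t\to0.$$

By Fubini's theorem, the conclusion holds for almost every $(\alpha,\theta)$. The slope estimates and controls do not depend on $\alpha$, so it holds for almost every $\theta$ and every $\alpha$. ∎

## Appendix E: Proof of Proposition 1

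The values $X_n$ and $l_n$ are known when window $n$ begins. The estimation error from that window is therefore $\sigma N_n/(X_n\sqrt{l_n})$, where the $N_n$ are i.i.d. standard normal.

On the event $\{\limsup_t|\hat\theta_t^*-\theta|<|\mu|\}$, the sequence $|X_n|$ is eventually bounded away from zero and infinity. Minimality of $l_n$ gives $l_nX_n^2=\nu\log\tau_n+O(1)$. Hence $n\le\tau_n=O(n\log\tau_n)$, and so $\log\tau_n\sim\log n$.

By the Borel–Cantelli lemmas, $\limsup_n|N_n|/\sqrt{2\log n}=1$ almost surely. On this event the upper limit of the absolute error is thus $\sigma\sqrt{2/\nu}$. Off this event it is at least $|\mu|$. ∎
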